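# Minimal Moment Filters for Magnitude Chains in Deep State-Space Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian filters fail to learn the magnitude layers of a deep state-space Gaussian process. We determine how many further moments are needed, for a chain of $L$ Matérn-1/2 layers with fixed length scales, observed continuously in white noise. We consider filters that propagate the means and finitely many cumulants, and recover the rest by a locally Lipschitz closure that does not depend on units. Suppose such a filter has fewer than $2^{L+1}-2$ states, or no cumulant of order above $L$. If it linearizes the squared dispersions and starts from independent layers, then the mean of some layer never uses the data. With Taylor expansions of any higher degree, it is inconsistent whenever the squared dispersions are affine near a known initial state. Both bounds are exact. We construct a filter with $2^{L+1}-2$ states and order $L+1$ whose Gaussian output approaches the true filtering distribution in total variation as the noise vanishes. This holds for a known initial state and smooth positive wrapping functions with non-vanishing derivative. A second filter, which propagates sensitivities in place of cumulants, has the same guarantee with $4L-2$ states.

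## 1 Introduction

A state-space deep Gaussian process (SS-DGP) is a hierarchy of conditionally linear stochastic differential equations (SDEs), in which deeper layers set the length scales and magnitudes of shallower ones (Zhao et al., 2021). Regression on this model is a non-linear filtering and smoothing problem. The main theorem of Zhao et al. (2021), revisited in Zhao (2021, Section 4.8), shows that under suitable assumptions the gain of a Gaussian filter for a magnitude node tends to zero. Those authors mention non-Gaussian assumed density filters as a possible alternative. We ask how far the negative result extends beyond second moments, and where it stops.

Filters that carry higher moments or cumulants are classical (Kushner, 1967; Dashevskii and Liptser, 1967) and remain in use (Luo et al., 2016). For one unknown magnitude, the remedy is known in several forms. Ljung (1979) adds the sensitivity of the Kalman gain to the extended Kalman filter (EKF). Wiberg and DeWolf (1993) retain third-order moments, and Grothe (2012) uses a higher-order correlation update to estimate diffusion parameters. These are the closest predecessors of our filters, and the two-layer mechanism is theirs. We know of no earlier lower bound on the moments needed at general depth, nor of a matching construction.

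We measure accuracy in the limit of small measurement noise, in the spirit of Picard (1991) for the EKF and Nelson and Foster (1994) for volatility filters. Kurisaki (2026) studies finite-dimensional recursions for small-noise expansions. For a single volatility under noise, the efficiency bound is due to Gloter and Jacod (2001); see also Reiß (2011). Vetter (2015) estimates the volatility of volatility without noise. Our analysis covers every depth and compares the filter with the exact posterior.

For the chain model of Section 2, we obtain three results.

1. A moment filter with a locally Lipschitz, unit-free closure needs $2^{L+1}-2$ states and a cumulant of order at least $L+1$ to be consistent on all models in the class. If it linearizes the squared dispersions, it needs them merely to update every layer (Theorem 1).
2. One filter attains both bounds. For a known initial state and wrapping functions with non-vanishing derivative, it is asymptotically exact in total variation (Theorem 2).
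3. The exponential cost comes from the moment representation. A filter outside this class has the same guarantee with $4L-2$ states (Theorem 2).

## 2 Moment Filters for Deep State-space Gaussian Processes

### 2.1 The Magnitude Chain

We study the model

$$
dx_i=-\lambda_i x_i\,dt+s_i(x_{i+1})^{1/2}\,dW_i,\qquad i=1,\dots,L, \tag{1}
$$

$$
dY=x_1\,dt+\sqrt\varepsilon\,dV. \tag{2}
$$

Here $V,W_1,\dots,W_L$ are independent Wiener processes and $\lambda_i>0$. The functions $s_1,\dots,s_{L-1}$ are smooth and positive, and $s_L>0$ is a constant. The equations can be solved explicitly, starting from layer $L$.

With $\lambda_i=1/\ell_i$ and $s_i=2g^2/\ell_i$, this is the deep Matérn process of Zhao et al. (2021) with smoothness $\alpha=0$, fixed length scales $\ell_i$, and wrapping function $g$. Equation (2) is the continuous-time counterpart of measurements with variance $R$ and spacing $\varepsilon/R$.

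### 2.2 Cumulant Equations and Closures

Let $\mathbf e_i$ be the unit multi-indices. Collect the means $m$ and cumulants $\kappa_\beta$ in the formal series

$$
K(\theta)=m\cdot\theta+\sum_{|\beta|\ge2}\kappa_\beta\,\theta^\beta/\beta! .
$$

Put $dN=(dY-m_1dt)/\sqrt\varepsilon$, $U=(\partial_1K-m_1)/\sqrt\varepsilon$, and $\mathcal D=\sum_i\lambda_i\theta_i\partial_i$. In these variables, the Kushner–Stratonovich equation formally reads

$$
dK=\Big[-\mathcal DK+\tfrac12\sum_i\theta_i^2S_i-\tfrac12U^2\Big]dt+U\,dN,\qquad S_i=e^{-K}s_i(\partial_{i+1})e^K. \tag{3}
$$

We use (3) only to define algorithms, so the true posterior need not have moments.

**Definition 1.** A *moment filter* consists of a finite set $B$ of multi-indices of order at least two, a degree $d\ge1$, and closure functions $F_\beta:\mathbb R^B\to\mathbb R$ for $\beta\notin B$, $|\beta|\ge2$. Its $L+|B|$ states are $m$ and $(\kappa_\beta)_{\beta\in B}$. They follow the corresponding coefficients of (3), with each missing $\kappa_\beta$ replaced by $F_\beta$, and each $s_i$ replaced by its Taylor polynomial of degree $d$ at $m_{i+1}$. The *order* of the filter is $\max_{\beta\in B}|\beta|$.

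When $d=1$, we have $S_i=s_i(m_{i+1})+s_i'(m_{i+1})(\partial_{i+1}K-m_{i+1})$, and the equations are

$$
\begin{aligned}
dm_i&=-\lambda_im_i\,dt+\varepsilon^{-1/2}\kappa_{\mathbf e_i+\mathbf e_1}dN,\\
d\kappa_\beta&=\Big[-(\lambda\cdot\beta)\kappa_\beta+\sum_{i:\beta_i\ge2}\tbinom{\beta_i}{2}S_{i,\beta-2\mathbf e_i}
-\frac1{2\varepsilon}\sum_{0<\gamma<\beta}\tbinom\beta\gamma\kappa_{\gamma+\mathbf e_1}\kappa_{\beta-\gamma+\mathbf e_1}\Big]dt\\
&\quad+\varepsilon^{-1/2}\kappa_{\beta+\mathbf e_1}dN.
\end{aligned}\tag{4}
$$

Here $S_{i,0}=s_i(m_{i+1})$, and $S_{i,\gamma}=s_i'(m_{i+1})\kappa_{\gamma+\mathbf e_{i+1}}$ for $\gamma\ne0$, with $s_L'=0$. Multi-indices carry the componentwise partial order. The EKF is the case $B=\{|\beta|=2\}$ and $F=0$.

## 3 Analysis on the Size of Moment Filters

We first show that a closure can only use cumulants below the one it replaces (Lemma 1). We then rank the cumulants so that a single missing rank cuts a layer off from the data (Lemma 2). Counting ranks gives Theorem 1.

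### 3.1 Preliminaries and Assumptions

**Assumption 1.** The filter starts from independent layers: every retained cumulant involving two or more layers is initially zero.

**Assumption 2.** Each $F_\beta$ is locally Lipschitz on $\mathbb R^B$ and satisfies

$$
F_\beta\big((u^\gamma\kappa_\gamma)_{\gamma\in B}\big)=u^\beta F_\beta(\kappa)\qquad\text{for all }u\in(0,\infty)^L. \tag{5}
$$

Equation (5) says that the closure does not depend on the units of the layers. Setting the missing cumulants to zero satisfies Assumption 2. So does setting all central moments, or all Hermite coefficients, above a given order to zero, since these rules give homogeneous polynomials. Closures that become singular at zero variance are excluded. The closure may depend on $\varepsilon$.

We call a filter *blind to layer $n$* if $m_n(t)=e^{-\lambda_nt}m_n(0)$ almost surely, for as long as the filter exists.

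### 3.2 Theoretical Results

**Lemma 1.** *Under Assumption 2, $F_\beta$ depends only on the $\kappa_\gamma$ with $\gamma\le\beta$. If $\beta_n\ge1$, then $F_\beta$ vanishes whenever all such $\kappa_\gamma$ with $\gamma_n\ge1$ vanish.*

*Proof.* Suppose $\kappa$ and $\kappa'$ differ only at an index $\gamma$ with $\gamma_j>\beta_j$. Rescale layer $j$ by $u\in(0,1]$. The rescaled points remain in a compact set, so

$$
u^{\beta_j}|F_\beta(\kappa)-F_\beta(\kappa')|\le Cu^{\gamma_j}|\kappa_\gamma-\kappa'_\gamma|.
$$

Letting $u\to0$ proves the first claim. In the second claim, rescaling layer $n$ fixes every relevant argument but multiplies $F_\beta$ by $u^{\beta_n}$. ∎

Fix a layer $n$. For $\beta_n\ge1$, define

$$
\operatorname{rk}\beta=\sum_i\beta_i(2^i-1)-(2^n-1). \tag{6}
$$

Only $\mathbf e_n$ has rank zero. The weights are chosen so that both operations in (4), namely $\beta\mapsto\beta+\mathbf e_1$ and $\beta\mapsto\beta-2\mathbf e_i+\mathbf e_{i+1}$, raise the rank by exactly one.

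**Lemma 2.** *Let Assumptions 1 and 2 hold, with $d=1$. If some $r\in\{1,\dots,2^n-1\}$ is not the rank of any index in $B$, then the filter is blind to layer $n$.*

*Proof.* Call $\beta$ *low* if $\beta_n\ge1$ and $1\le\operatorname{rk}\beta\le r$. A low index in $B$ has rank at most $r-1<2^n-1$. Hence it has $\beta_n=1$ and involves another layer, so its cumulant is initially zero.

Consider the subspace on which all retained low cumulants vanish. By Lemma 1, the missing low cumulants vanish there too. Take a low $\beta\in B$ and inspect (4).

- The indices $\beta$ and $\beta+\mathbf e_1$ are low.
- If $\beta_i\ge2$, then $i<n$ and $\beta\ne2\mathbf e_i$, and the index $\beta-2\mathbf e_i+\mathbf e_{i+1}$ is low.
- In each product, one of $\gamma$ and $\beta-\gamma$ involves layer $n$. Adding $\mathbf e_1$ to it gives a low index.

Thus the drift and dispersion of $\kappa_\beta$ vanish on the subspace. The coefficients are locally Lipschitz, so pathwise uniqueness makes the subspace invariant. Finally, $\mathbf e_n+\mathbf e_1$ is low, so the gain of $m_n$ is zero. ∎

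**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose $d=1$ and the filter is not blind to layer $n$. Then $B$ contains at least $2^n-1$ indices whose deepest layer is $n$, and one of them has order at least $n+1$. Hence a filter that is blind to no layer has at least $2^{L+1}-2$ states and order at least $L+1$.*

*(ii) Let $d$ be arbitrary, and suppose the filter has fewer than $2^{L+1}-2$ states or has order at most $L$. Let $x(0)=m(0)$ be deterministic, and let each $s_i$ be affine near $x_{i+1}(0)$. Then for no $T>0$ does $\sup_{t\le T}|m(t)-x(t)|$ tend to zero in probability as $\varepsilon\to0$.*

*Proof.* (i) By Lemma 2, every rank $1,\dots,2^n-1$ occurs in $B$. An index of such a rank cannot involve a layer deeper than $n$. The indices obtained for different $n$ are therefore distinct, and the number of states is at least

$$
L+\sum_{n=1}^L(2^n-1)=2^{L+1}-2.
$$

For the order, take $\beta\in B$ of rank $2^n-n$ and put $k=|\beta|-1\ge1$. By (6), the number $2^n-n+k$ is a sum of $k$ powers of two, so it has at most $k$ binary ones. If $k<n$, write it as $(2^n-1)-(n-k-1)$. This number has at least $n-(n-k-1)=k+1$ binary ones, a contradiction.

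(ii) By the counting above, some layer $n$ has a missing rank. It suffices to treat small $T$. Choose $\rho$ so that all $s_i$ are affine within distance $3\rho$ of the initial state. While $m$ stays there, the filter obeys (4), so Lemma 2 applies up to the exit time.

For small $T$, the event $\{\sup_{t\le T}|x(t)-x(0)|\le\rho\}$ has positive probability. Consistency would force $x_n(T)=e^{-\lambda_nT}x_n(0)$ almost surely on this event. But given the deeper layers, $x_n(T)$ is Gaussian with positive variance. ∎

**Example 1.** With $d=1$, a filter that keeps all moments up to order $p$ is blind to every layer $n\ge p$. In particular, third moments do not suffice for three layers. One complete sequence of ranks $7,\dots,1$ for layer 3 is

$$
\kappa_{002}\to\kappa_{021}\to\kappa_{211}\to\kappa_{111}\to\kappa_{011}\to\kappa_{201}\to\kappa_{101},
$$

where each cumulant drives the next one in (4).

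**Remark 1 (discrete measurements).** Suppose the filter follows (3) with $U=0$ and $d=1$ between measurements. At a measurement $y_k$, let the new cumulants and the increments of $m_2,\dots,m_L$ be functions of $(y_k,m_1,\kappa)$. Require them to be locally Lipschitz in the cumulants involving layers $2,\dots,L$, and to obey (5) for those layers. The Kalman update is an example. Suppose also that $\beta-\mathbf e_1\in B$ whenever $\beta\in B$, $\beta_1\ge1$, and $|\beta|\ge3$. Then Lemma 2 and the first assertion of Theorem 1(i) hold for $n\ge2$.

Indeed, let $\operatorname{rk}\beta<r$. By the proof of Lemma 1, the update at $\beta$ uses only indices $\gamma\in B$ with $\gamma_j\le\beta_j$ for $j\ge2$. If $\gamma_n\ge1$, lowering $\gamma_1$ step by step lowers the rank by one each time and ends below $r$. This sequence cannot pass through the missing rank, so $\gamma$ is low. The update therefore preserves the subspace and leaves $m_n$ unchanged.

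## 4 Two Filters that Learn Every Layer

### 4.1 A Moment Filter of Minimal Size

We need exactly one index of each rank. Every positive integer is uniquely a sum of the weights $2^i-1$ with digits 0 and 1, if the lowest non-zero digit is also allowed to be 2. This is the skew-binary system (Myers, 1983). Accordingly, let $B^\star$ contain the indices of order at least two whose first non-zero entry is at most 2 and whose later entries are at most 1.

Let $\mathcal R_i=\mathbb R[\theta_{i+1},\dots,\theta_L]/(\theta_{i+1}^2,\dots,\theta_L^2)$, the algebra of nested dual numbers used in automatic differentiation. The retained part of $K$ is $\sum_i(\theta_iA_i+\frac12\theta_i^2Q_i)$, with multilinear $A_i,Q_i\in\mathcal R_i$. Define $U_i,E_i\in\mathcal R_i$ by

$$
U_0=(A_1-m_1+\theta_1Q_1)/\sqrt\varepsilon,\qquad U_{i-1}=U_i+\theta_iE_i,
$$

and put $X_i=A_i-m_i+\theta_iQ_i$ and $X_{L+1}=0$. From now on, $s_i$ and $s_i'$ are evaluated at $m_{i+1}$ unless stated otherwise.

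**Algorithm 1 (skew-binary filter).** Start from $A_i=x_i(0)$ and $Q_i=0$, and solve

$$
\begin{aligned}
dA_i&=-(\lambda_i+\mathcal D)A_i\,dt+E_i(dN-U_i\,dt),\\
\dot Q_i&=s_i+s_i'X_{i+1}-(2\lambda_i+\mathcal D)Q_i-E_i^2 .
\end{aligned}\tag{7}
$$

Appendix A shows that this is the moment filter with $B=B^\star$, $d=1$, and $F=0$. It has $\sum_i2\cdot2^{L-i}=2^{L+1}-2$ states and order $L+1$.

The constant terms $m_i,P_i,G_i$ of $A_i,Q_i,E_i$ satisfy

$$
dm_i=-\lambda_im_i\,dt+G_i\,dN,\qquad \dot P_i=s_i-2\lambda_iP_i-G_i^2. \tag{8}
$$

### 4.2 A Sensitivity Filter of Linear Size

Given $m$ and $P$, set $h_1=\varepsilon^{-1/2}$ and define, with $q_i(0)=b_i(0)=0$,

$$
k_i=h_i^2P_i,\qquad \dot q_i=s_i'-2k_iq_i,\qquad db_i=-k_ib_i\,dt+h_iq_i\,dN,\qquad h_{i+1}=h_ib_i. \tag{9}
$$

Informally, $q_i$ and $b_i$ are the sensitivities of $P_i$ and $m_i$ to the next layer, as in Ljung (1979). Note that $q_L=b_L=h_{L+1}=0$.

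**Algorithm 2 (sensitivity filter).** Start from $m=x(0)$ and $P=0$, and solve (8) and (9) with $G_i=h_iP_i$.

This filter has $4L-2$ states. For Algorithm 1, the processes (9) are used only in the proof.

## 5 Analysis on the Posterior Approximation

The proof has two halves. Proposition 1 controls the filters when their innovation $N$ is nearly a Wiener process. Proposition 2 shows that $N$ is nearly a Wiener process while the filters are under control, by integrating out one layer at a time. Theorem 2 joins the two.

### 5.1 Preliminaries and Assumptions

**Assumption 3.** The state $x(0)$ is deterministic, and $s_i'$ has no zeros for $i<L$.

This assumption holds throughout the section. It covers $g(u)=e^u+c$ for $c\ge0$. It also covers models that are affine near the initial state, as in Theorem 1(ii).

Define positive functions of $x\in\mathbb R^L$, with $s_i$ and $s_i'$ evaluated at $x_{i+1}$, by

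$$
j_1=1,\qquad v_i=\sqrt{s_i/j_i},\qquad j_{i+1}=\frac{(s_i')^2}{8s_iv_i}\quad(i<L). \tag{10}
$$

Put $\delta_i=\varepsilon^{1/2^{i+1}}$, so that $\delta_i=\delta_{i+1}^2$, and put $\Gamma=\log^2(1/\varepsilon)$. Layer $i$ will have error of size $\delta_i$ and memory of length $\delta_i^2$.

Fix $T>0$ and $M>|x(0)|$, and let $\varepsilon$ be small. Constants $C$ depend only on the model, $T$, and $M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\varepsilon^n)$ for every $n$. We write $\tilde O(a)$ for a process bounded by $\Gamma^Ca$ w.o.p., uniformly on the time interval under discussion. Terms $o(1)$ are uniform in the same sense. Finally,

$$
\operatorname{osc}_iF=\sup_{|t-u|\le\delta_i^2}|F(t)-F(u)|.
$$

**Lemma 3.** *Let $dZ=-kZ\,dt+dF$ from time $t_0$, with $F$ continuous and $k\ge0$. Then $|Z(t)|\le|Z(t_0)|+\sup_{t_0\le u\le t}|F(t)-F(u)|$. If in addition*

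$$
\int_u^tk\ge\frac{t-u}{C\delta_i^2}-C\qquad\text{for all }u\le t, \tag{11}
$$

*then $|Z(t)|\le C'e^{-(t-t_0)/(C\delta_i^2)}|Z(t_0)|+C'\operatorname{osc}_iF$.*

*Proof.* Put $\Phi(u)=\exp(-\int_u^tk)$. Integration by parts gives

$$
Z(t)=\Phi(t_0)Z(t_0)+\int(F(t)-F(u))\,\nu(du),
$$

where $\nu$ is the probability measure on $[t_0,t]$ with distribution function $\Phi$. Under (11), $(t-u)/\delta_i^2$ has bounded mean under $\nu$. ∎

We also use a standard martingale bound. Suppose a continuous local martingale has total quadratic variation at most $\varepsilon^{-C}$, and at most $a^2\ge\varepsilon^C$ on each window of a given length. Then its increments on all those windows are at most $\Gamma^{1/2}a$ w.o.p. This follows from a time change, the Gaussian maximal inequality, and a union bound. If the hypotheses hold only w.o.p., we stop when they first fail.

In both halves of the proof we will verify the following rule for adapted integrands:

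$$
F=\tilde O(a)\quad\Longrightarrow\quad\operatorname{osc}_i\int F\,dN=\tilde O(a\delta_i). \tag{12}
$$

The filter estimates we aim for are

$$
\begin{gathered}
|P_i|+|q_i|\le C\delta_i^2,\qquad |b_i|\le C\Gamma^{1/2}\delta_i,\qquad |G_i-h_iP_i|\le\Gamma^C\delta_i,\\
\operatorname{osc}_i\int h_i^2\,dt\le C\delta_i^{-2},\qquad k_i\text{ satisfies (11)}.
\end{gathered}\tag{13}
$$

When they hold up to layer $i$, they give $h_i=\tilde O(\delta_i^{-2})$ and $G_i=\tilde O(1)$. They also give $P_i\ge0$, because $\dot P_i>0$ at $P_i=0$.

Whenever a layer $i$ is fixed, we drop its index and write $\delta=\delta_i$ and $\eta=\delta_{i+1}=\sqrt\delta$. The next lemma describes how a layer responds to a slowly varying input.

**Lemma 4.** *Suppose (13) holds up to layer $i$, and (12) holds. Let $\xi,c,a$ be adapted processes from time $t_1$, bounded by a power of $1/\varepsilon$, with values in a space of fixed dimension with a weighted $\ell^1$ norm. Suppose $\xi=\tilde O(1)$ and, for a Wiener process $W$,*

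$$
\begin{aligned}
d\xi&=\tilde O(\eta^{-1})\,dN+\tilde O(\eta^{-1})\,dW+\tilde O(\delta^{-1})\,dt,\\
dc&=[s'\xi-2kc+\tilde O(\eta)]\,dt,\\
da&=[hc+\tilde O(\eta)]\,dN-[ka+\tilde O(\eta^{-1})]\,dt.
\end{aligned}\tag{14}
$$

*Then $c=q\xi+\tilde O(\delta^2\eta)$ and $a=b\xi+\tilde O(\delta\eta)$ from time $t_1+2\Gamma\delta^2$. If $\xi,c,a$ vanish at $t_1$, this holds from time $t_1$.*

*Proof.* By (9),

$$
d(c-q\xi)=-2k(c-q\xi)\,dt+\tilde O(\eta)\,dt-q\,d\xi .
$$

The forcing has oscillation $\tilde O(\delta^2\eta)$, so Lemma 3 gives the first claim from time $t_1+\Gamma\delta^2$. Next,

$$
\begin{aligned}
d(a-b\xi)={}&-k(a-b\xi)\,dt+[h(c-q\xi)+\tilde O(\eta)]\,dN\\
&+\tilde O(\eta^{-1})\,dt-b\,d\xi-d\langle b,\xi\rangle .
\end{aligned}
$$

In this forcing, the coefficients of $dN$ and $dW$ are $\tilde O(\eta)$, and that of $dt$ is $\tilde O(\eta^{-1})$. Its oscillation is $\tilde O(\delta\eta)$, and Lemma 3 applies again. With zero initial values, neither step needs a waiting time. ∎

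### 5.2 Stability of the Filters

**Proposition 1.** *Drive either algorithm by a process $N$ that is a Wiener process plus $\int\varphi\,dt$, where $\varphi$ is adapted and $\int_0^T\varphi^4dt\le\delta_L^{-1}$ w.o.p. Let $\sigma=T\wedge\inf\{t:|m(t)|=M+1\}$. Then w.o.p. the filter exists on $[0,\sigma]$, its states are bounded by $C$, and (13) holds there for every $i$. The constants do not depend on $\varphi$. Moreover,*

$$
P_i(t)=\big(v_i(m(t))+o(1)\big)\delta_i^2\qquad\text{for }\Gamma\delta_i^2\le t\le\sigma. \tag{15}
$$

*Proof.* On a window of length $w\le\delta_L$, Hölder's inequality gives $\int|\varphi|\le w^{3/4}\delta_L^{-1/4}\le\sqrt w$. Hence the integral of an $\tilde O(a)$ process against $N$ over the window is $\tilde O(a\sqrt w)$, which includes (12). For $w=\delta_i^2$ we have the stronger bound $\int|\varphi|\le\delta_i^{5/4}$.

*Step 1: norms.* For $F=\sum_JF_J\theta^J\in\mathcal R_i$, where $J\subseteq\{i+1,\dots,L\}$, put

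$$
\|F\|_i=|F_\emptyset|+\sum_{J\ne\emptyset}\frac{|F_J|}{w_i(J)},\qquad w_i(J)=\prod_{l\in J}\delta_l\prod_{l=i+1}^{\max J}\delta_l .
$$

For disjoint non-empty $J,J'$, we have $w_i(J)w_i(J')\le\delta_{i+1}w_i(J\cup J')$. So the norm is submultiplicative. If $F,F'\in\mathcal R_i$ have no constant term and $H\in\mathcal R_i$, then

$$
\|FF'\|_i\le\delta_{i+1}\|F\|_i\|F'\|_i,\qquad
\|F+\theta_iH\|_{i-1}=\frac{\|F\|_i}{\delta_i}+\frac{\|H\|_i}{\delta_i^2}. \tag{16}
$$

The operator $\mathcal D$ is diagonal, so it is bounded in these norms.

*Step 2: stopping.* Stop Algorithm 1 when some $\|X_i\|_{i-1}$ reaches $\Gamma^{L+1-i}$. Stop Algorithm 2 when some $|P_i|$ reaches $\Gamma\delta_i^2$ or some $|b_i|$ reaches $\Gamma\delta_i$. We work before this time and before $\sigma$, and show at the end that the thresholds are not reached.

For Algorithm 1, $U_0=X_1/\delta_0$. Repeated use of (16) gives

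$$
\|U_i\|_i=\tilde O(\delta_i^{-1}),\qquad\|E_i\|_i=\tilde O(1). \tag{17}
$$

For both algorithms we therefore have $P_i=\tilde O(\delta_i^2)$ and $G_i=\tilde O(1)$. In particular, $m$ varies by $o(1)$ on windows of length $\delta_L$.

We prove by induction on $i$ that

$$
h_i=\tilde O(\delta_i^{-2}),\qquad
\int_u^{u+\delta_i^3}h_i^2\,dt=\frac{j_i(m(u))+o(1)}{\delta_i}\quad(u\ge\delta_i^3), \tag{18}
$$

and, for Algorithm 1, that

$$
\|U_{i-1}-h_iX_i\|_{i-1}=\tilde O(\delta_i^{-1}). \tag{19}
$$

Both are immediate for $i=1$. Assume them for $i$, and write $a=A_i-m_i$ and $c=Q_i-P_i$. By (16) and (19),

$$
U_i=ha+\tilde O(1),\qquad E_i=hQ_i+\tilde O(\delta) \tag{20}
$$

in $\|\cdot\|_i$. Thus $G=hP+\tilde O(\delta)$ for both algorithms, and $P\ge0$.

*Step 3: the Riccati equation.* Put $\bar P=P/\delta^2$ and $\bar q=q/\delta^2$. During a time step of length $\delta^3$, they change by $\tilde O(\delta)$ and $\tilde O(\delta)(1+|\bar q|)$. By (8), (9), and (18), their increments over every step after the first are

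$$
\begin{aligned}
\Delta\bar P&=\delta\,[s-j\bar P^2+o(1)(1+\bar P^2)],\\
\Delta\bar q&=\delta\,[s'-2j\bar P\bar q+o(1)(1+\bar P)(1+|\bar q|)].
\end{aligned}
$$

On $|m|\le M+1$, the functions $s$ and $j$ are bounded above and away from zero. Hence $\bar P\le C$ throughout, and $\bar P\ge1/C$ for $t\ge\delta^2$. It follows that $|\bar q|\le C$. Summing (18) over steps gives the second line of (13), since the first and any incomplete steps contribute only $\tilde O(\delta^{-1})$ to $\int h^2$.

In the time variable $t/\delta^2$, the recursion is a perturbed Euler scheme for

$$
\bar P'=s-j\bar P^2,\qquad\bar q'=s'-2j\bar P\bar q.
$$

Its coefficients are constant up to $o(1)$ on every bounded window. With frozen coefficients, solutions converge to $(v,s'/(2jv))$, uniformly over bounded initial values with $\bar P\ge0$. Apply Grönwall's inequality on a window of fixed length, and then let that length grow. For $t\ge\Gamma\delta^2$, we obtain $\bar P=v+o(1)$ and $\bar q=s'/(2jv)+o(1)$. This proves (15).

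*Step 4: the next layer is excited.* On windows of length $\delta^2$, we have $\int h^2q^2\le C\delta^2$ and $\int|hq\varphi|=o(\delta)$. Lemma 3 gives $|b|\le C\Gamma^{1/2}\delta$. This completes (13) for layer $i$, and shows that $h_{i+1}=\tilde O(\eta^{-2})$.

Let $i<L$ and $I=[u,u+w]$, with $u\ge w=\eta^3=\delta^{3/2}$. Itô's formula for $b^2$ gives

$$
2\int_IPh^2b^2\,dt=\int_Ih^2q^2\,dt+2\int_Ibhq\,dN-\big[b^2\big]_u^{u+w}.
$$

The last two terms are $\tilde O(\delta\sqrt w)$ and $\tilde O(\delta^2)$, and both are $o(w)$. By (18) and Step 3,

$$
\int_Ih_{i+1}^2\,dt=\frac w{\delta^2}\left(\frac j{2v}\Big(\frac{s'}{2jv}\Big)^2+o(1)\right)=\frac{j_{i+1}+o(1)}\eta,
$$

where we used $jv^2=s$. This is (18) for $i+1$.

*Step 5: the higher cumulants of Algorithm 1.* By (16), $h^2c^2=\tilde O(\eta)$ and $h^2ca=\tilde O(\eta^{-1})$. Substituting (20) into the non-constant part of (7) therefore gives the last two lines of (14), with $\xi=X_{i+1}$. The first line follows from (7) for layer $i+1$, together with (16) and (17). Lemma 4 yields

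$$
c=qX_{i+1}+\tilde O(\delta^2\eta),\qquad a=bX_{i+1}+\tilde O(\delta\eta). \tag{21}
$$

Then (20) gives $U_i=h_{i+1}X_{i+1}+\tilde O(\eta^{-1})$, which is (19) for $i+1$. The induction is complete.

Finally, (16) and (21) give

$$
\|X_i\|_{i-1}\le C+C\Gamma^{1/2}\|X_{i+1}\|_i\le C\Gamma^{L-i+1/2}.
$$

So Algorithm 1 does not reach its thresholds, w.o.p. By (13), neither does Algorithm 2. ∎

### 5.3 Integrating Out the Layers

We construct an auxiliary model in which the filter estimates hold by definition. Start from independent Wiener processes $N,W_1,\dots,W_L$, and drive either filter by $N$. Enlarge the constants in (13) and in the bound on the states, so that Proposition 1 gives strict inequalities. Let $\tau$ be the minimum of $\sigma$ and the first time one of them becomes an equality. After $\tau$, freeze $m$ and set every $h_i$ to zero.

Take a smooth, compactly supported $\psi$ with $\psi(u)=u$ on $[-1,1]$. Put $\zeta_{L+1}=0$. For $i=L,\dots,1$, define

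$$
dx_i=-\lambda_ix_i\,dt+\tilde s_i^{1/2}dW_i,\qquad\tilde s_i=s_i(m_{i+1}+\zeta_{i+1}),
$$

$$
z_i=x_i-m_i,\qquad\zeta_i=\Gamma\delta_i\,\psi\big(z_i/(\Gamma\delta_i)\big).
$$

Use Girsanov's theorem to give $N$ the bounded drift $\varphi_1=h_1\zeta_1$. All probabilities in this subsection refer to the resulting measure $\mathbb P$.

Let $\mathcal G^i$ be the filtration generated by $N,W_i,\dots,W_L$, so that $\mathcal G^{L+1}$ is generated by $N$ alone. Put $\varphi_i(t)=\mathbb E[\varphi_1(t)\mid\mathcal G^i_t]$ and $V^i=N-\int\varphi_i\,dt$. By Lévy's characterization, $(V^i,W_i,\dots,W_L)$ is a $\mathcal G^i$-Wiener process.

Call a process *moderate* if, for each $p<\infty$, its $L^p$ norm is at most $\Gamma^{C_p}$, uniformly in $t\le T$. By Markov's inequality, a moderate $r$ satisfies $\int_0^Tr^4dt\le\delta_L^{-1}$ w.o.p.

**Proposition 2.** *In the auxiliary model, $\tau=\sigma$ and $\sup_{t\le\tau}|z_i|\le C\Gamma^{1/2}\delta_i$ w.o.p., and (15) holds. For each fixed $t\in(0,T]$,*

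$$
\mathbb E\Big[\mathbf 1_{t\le\tau}\,d_{\rm TV}\big(\operatorname{Law}(x_i(t)\mid\mathcal G^{i+1}_t),\ \mathcal N(m_i(t),P_i(t))\big)\Big]\to0. \tag{22}
$$

*Proof.* We show by induction that $\varphi_i-h_i\zeta_i$ is moderate for $i=1,\dots,L+1$. For $i=1$ it is zero. Assume the claim for some $i\le L$. Since $h\zeta_i=\tilde O(\delta^{-1})$, we have $\operatorname{osc}_i\int|\varphi_i|\,dt=\tilde O(\delta)$. Hence (12) holds for $\mathcal G^i$-adapted integrands.

*Step 1: tracking.* Before $\tau$, and before $|z|$ reaches $\Gamma\delta$, we have $\zeta_i=z$ and

$$
dz=-kz\,dt+\tilde s^{1/2}dW_i-G\,dV^i+\tilde O(1)\,(1+|\varphi_i-h\zeta_i|)\,dt .
$$

By (13), the martingale terms have quadratic variation at most $C\delta^2$ on windows of length $\delta^2$. The last term has oscillation $\tilde O(\delta^{5/4})$. Lemma 3 gives $|z|\le C\Gamma^{1/2}\delta$, so w.o.p. the level $\Gamma\delta$ is not reached before $\tau$.

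The dispersion of $x_i$ is bounded, so $x_i$ has uniformly Gaussian tails. Since $h(z-\zeta_i)=0$ w.o.p., the process $r=\varphi_i-hz$ is also moderate.

*Step 2: a Kalman filter that knows the deeper layers.* Fix $t\le T$ and put $t_0=\max(0,t-4\Gamma\delta^2)$. On $[t_0,t]$, start from $m^\circ=x_i(t_0)$ and $P^\circ=0$, and solve

$$
\begin{aligned}
dm^\circ&=-\lambda m^\circ du+hP^\circ\big(dN-h(m^\circ-m_i)\,du\big),\\
\dot P^\circ&=\tilde s-2\lambda P^\circ-h^2(P^\circ)^2.
\end{aligned}\tag{23}
$$

Then $0\le P^\circ\le C\Gamma\delta^2$. Write $\mu=m^\circ-m_i$ and $\Delta=P^\circ-P$. We have $\tilde s=s+s'\zeta_{i+1}+\tilde O(\delta)$, so before $\tau$,

$$
\begin{aligned}
\dot\Delta&=-h^2(P+P^\circ)\Delta+s'\zeta_{i+1}+\tilde O(\delta),\\
d\mu&=-(\lambda+h^2P^\circ)\mu\,du+[h\Delta+\tilde O(\delta)]\,dN .
\end{aligned}
$$

The first part of Lemma 3 gives $\mu=\tilde O(\delta)$. The damping rate of $\Delta$ is at least $k$, so $\Delta=\tilde O(\delta^2\eta)$ from time $t_0+\Gamma\delta^2$. From then on, $h^2P^\circ=k+o(\delta^{-2})$ satisfies (11). Hence $\mu=\tilde O(\delta\eta)$ from time $t_0+2\Gamma\delta^2$.

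After this time, $h^2\Delta^2=\tilde O(\delta)$ and $h^2\Delta\mu=\tilde O(1)$. Itô's formula also gives

$$
d\zeta_{i+1}=\tilde O(1)\,dN+\tilde O(1)\,dW_{i+1}+\tilde O(\eta^{-1})\,du.
$$

Thus $(\xi,c,a)=(\zeta_{i+1},\Delta,\mu)/\eta$ satisfies (14). By Lemma 4, on $\{t\le\tau\}$,

$$
\mu(t)=b\,\zeta_{i+1}(t)+\tilde O(\delta^2),\qquad\Delta(t)=\tilde O(\delta^2\eta). \tag{24}
$$

If $t_0=0$, then $\mu,\Delta,\zeta_{i+1}$ start at zero, and no waiting time is needed. All bounds are uniform in $t$.

The equation for $m^\circ$ is linear with non-negative damping, and its coefficients and $\varphi_i$ are bounded by a power of $1/\varepsilon$. So every moment of $m^\circ$ is bounded by such a power, and (24) also holds in every $L^p$.

*Step 3: removing the remainder $r$.* Define $\mathbb Q$ by the density $\Lambda_t$, where

$$
\Lambda_u=\exp\Big(-\int_{t_0}^ur\,dV^i-\tfrac12\int_{t_0}^ur^2\Big).
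$$

We have $|r|\le\varepsilon^{-C}(1+|x_i|)$. Novikov's condition therefore holds on short subintervals, and $\mathbb E\Lambda_t=1$. Under $\mathbb Q$, the drift of $N$ on $[t_0,t]$ is exactly $h(x_i-m_i)$.

We use the conditionally Gaussian filtering theorem (Liptser and Shiryaev, 2001, Chapters 11–12). It concerns a signal with known initial value and a measurement with unit noise, whose drifts are affine in the signal. If the drift coefficients and the signal's dispersion are bounded non-anticipating functionals of the observed processes, then the filtering distribution is Gaussian and obeys the Kalman–Bucy equations.

We apply it conditionally on $\mathcal G^i_{t_0}$, with $N,W_{i+1},\dots,W_L$ as the observed processes. Under $\mathbb Q$, the law of $x_i(t)$ given $\mathcal H=\mathcal G^i_{t_0}\vee\mathcal G^{i+1}_t$ is then $\mathcal N(m^\circ(t),P^\circ(t))$.

Let $\rho$ be the first time that $\int_{t_0}r^2$ reaches 1. Since $r$ is moderate and the interval is short, $\rho>t$ w.o.p. The variable $\Lambda_{t\wedge\rho}$ has bounded moments of all orders, so $\rho>t$ w.o.p. under $\mathbb Q$ as well. The Burkholder–Davis–Gundy inequality gives

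$$
\|\Lambda_{t\wedge\rho}-1\|_{L^p}\le\Gamma^{C_p}\delta.
$$

In particular, $d_{\rm TV}(\mathbb P,\mathbb Q)\to0$.

Put $y=(x_i(t)-m^\circ(t))\mathbf 1_{t\le\tau}$. By Step 1 and (24), $\|y\|_{L^p}\le\Gamma^{C_p}\delta$. Bayes' formula gives $\mathbb E[\Lambda_ty\mid\mathcal H]=0$, and hence

$$
\mathbb E[y\mid\mathcal H]=\mathbb E[(1-\Lambda_t)y\mathbf 1_{\rho>t}\mid\mathcal H]+\mathbb E[(1-\Lambda_t)y\mathbf 1_{\rho\le t}\mid\mathcal H].
$$

The first term on the right is at most $\Gamma^{C_p}\delta^2$ in $L^p$. The second is $O(\varepsilon^n)$ in $L^1$ for every $n$, because $y$ has bounded second moment under both measures. It is also bounded in $L^{2p}$, being the difference of the other two terms. By interpolation, $\delta^{-2}\mathbb E[y\mid\mathcal H]$ is moderate.

Using (24) and $h=\tilde O(\delta^{-2})$, we conclude that

$$
\varphi_{i+1}(t)=\mathbb E\big[h(y+\mu)+r\mid\mathcal G^{i+1}_t\big]=h_{i+1}\zeta_{i+1}(t)+\text{a moderate process}.
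$$

This completes the induction.

*Step 4: conclusion.* Since $\zeta_{L+1}=0$, the drift $\varphi_{L+1}$ of $N$ in its own filtration is moderate. Proposition 1 therefore applies to the unstopped filter driven by $N$. It gives $\tau=\sigma$ w.o.p., and (15).

For fixed $t>0$, (15) and (24) show that $\mathcal N(m^\circ,P^\circ)$ is within $\tilde O(\eta)$ of $\mathcal N(m_i,P_i)$ in total variation on $\{t\le\tau\}$. The expected distance between the conditional laws of $x_i(t)$ given $\mathcal H$ under $\mathbb P$ and $\mathbb Q$ is at most $2d_{\rm TV}(\mathbb P,\mathbb Q)$. This proves (22) with $\mathcal H$ in place of $\mathcal G^{i+1}_t$. Convexity of the distance gives (22). ∎

### 5.4 Asymptotic Exactness

**Theorem 2.** *Consider model (1)–(2) under Assumption 3, with $L$ and $T$ fixed. As $\varepsilon\to0$, each of Algorithms 1 and 2 exists on $[0,T]$ with probability tending to one, and*

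$$
\sup_{t\le T}|m_i(t)-x_i(t)|=O_{\mathbb P}\big(\varepsilon^{1/2^{i+1}}\log(1/\varepsilon)\big),\qquad i=1,\dots,L.
$$

*For each fixed $t\in(0,T]$, we have $\varepsilon^{-1/2^i}P_i(t)\to v_i(x(t))$ and*

$$
d_{\rm TV}\Big(\operatorname{Law}\big(x(t)\mid Y_{[0,t]}\big),\ \bigotimes_{i=1}^L\mathcal N\big(m_i(t),P_i(t)\big)\Big)\to0,
$$

*both in probability.*

*Proof.* Let $\varsigma$ be the minimum of $\tau$ and the first time that some $|z_i|$ reaches $\Gamma\delta_i$. Up to $\varsigma$, the true and auxiliary systems solve the same locally Lipschitz SDE, so their stopped laws coincide.

By Proposition 2, w.o.p. we have $\varsigma=\sigma$ and $|z_i|\le C\Gamma^{1/2}\delta_i$ up to that time. If the true signal stays in the ball of radius $M$, then $m$ cannot reach radius $M+1$. Therefore

$$
\pi:=\mathbb P(\varsigma<T)\le\mathbb P\Big(\sup_{t\le T}|x(t)|>M\Big)+o(1),
$$

where the right side refers to the true signal, whose law does not depend on $\varepsilon$. The two models are within $\pi$ in total variation on $[0,T]$. Since $M$ is arbitrary, existence, the error bound, and the limit of $P_i$ follow.

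For the last claim, consider the joint law of $(N_{[0,t]},x_L(t),\dots,x_1(t))$ in the auxiliary model. Replace the conditional law of $x_1(t)$ given the preceding variables by $\mathcal N(m_1,P_1)$. Then do the same for $x_2(t)$, and so on. The variables preceding $x_i(t)$ are $\mathcal G_t^{i+1}$-measurable. So by (22), each replacement changes the joint law by $o(1)$ on $\{t\le\tau\}$.

Up to $\tau$, the paths of $N$ and $Y$ determine one another. In the true model, the expected distance in the statement, counted as 1 where it is undefined, is therefore at most $C_0\pi+o(1)$ for an absolute constant $C_0$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

**Corollary 1.** *Consider moment filters satisfying Assumption 2 that are uniformly consistent on $[0,T]$, in probability, for every model satisfying Assumption 3. Their smallest possible number of states is exactly $2^{L+1}-2$, and their smallest possible order is exactly $L+1$.*

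*Proof.* Apply Theorem 1(ii) to a model whose $s_i$ are positive, have positive derivative, and are affine near the initial state. Algorithm 1 attains both bounds by Theorem 2. ∎

**Remark 2.** Among intervals of equal length, a Gaussian gives the most mass to the one centred at its mean. So for any estimator $\hat x_i$ based on $Y_{[0,t]}$ and any $a>0$, Theorem 2 gives

$$
\mathbb P(|\hat x_i-x_i(t)|\le a\delta_i)\le\mathbb P(|m_i(t)-x_i(t)|\le a\delta_i)+o(1).
$$

Neither further moments nor particles can improve the leading error. As a check on the constants, take $s_1(u)=u^2$ locally, with $u>0$. Then (10) gives $j_2=1/(2u)$, which agrees with the Fisher information of Gloter and Jacod (2001).

## 6 Conclusion

For Matérn-1/2 magnitude chains, the failure of Gaussian filters found by Zhao et al. (2021) is the first case of an exact law. Under Lipschitz, unit-free closures, each additional layer raises the necessary order by one and roughly doubles the necessary number of states. At that threshold, a moment filter already recovers the true posterior in the small-noise limit. Propagating sensitivities achieves the same with a number of states linear in the depth.

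The results have limitations. For $d>1$, the lower bound uses locally affine squared dispersions, and it does not assert failure for every wrapping function. Projection filters (Brigo et al., 1998) whose closures are singular at zero variance fall outside Assumption 2. Theorem 2 is asymptotic at fixed depth, and its rates become very slow for deep layers. Unknown initial states, random length scales, smoother Matérn layers, and a discrete-measurement version of Theorem 2 are not treated here.

## Appendix A: Derivation of Equation (7)

The monomials of the means and of $B^\star$ are $\theta_i\theta^J$ and $\theta_i^2\theta^J$, with $J\subseteq\{i+1,\dots,L\}$. To extract their coefficients from (3), set $\theta_1=\dots=\theta_{i-1}=0$ and work modulo $\theta_l^2$ for $l>i$.

Then $U$ becomes $U_i+\theta_iE_i$, and $\frac12U^2$ becomes

$$
\tfrac12U_i^2+\theta_iE_iU_i+\tfrac12\theta_i^2E_i^2.
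$$

Of the terms $\frac12\theta_l^2S_l$, only $l=i$ survives. At $\theta_i=0$, the derivative $\partial_{i+1}K$ equals $A_{i+1}+\theta_{i+1}Q_{i+1}$, so $S_i=s_i+s_i'X_{i+1}$ there. Comparing the coefficients of $\theta_i$ and $\frac12\theta_i^2$ gives (7).
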